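# On the Delay and Memory of Approximate Diagnosers: An Area Law for Contracting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate diagnosability, introduced by De Santis, Pola and Di Benedetto, asks for an alarm that follows every fault within a finite delay and certifies a recent visit to a neighborhood of the faulty set. We determine how large the delay and the memory of a diagnoser may have to be. We consider exponentially incrementally stable discrete-time systems of dimension $n\ge2$ and half-life $\tau$, with bounded trajectories, unknown inputs and quantized outputs. The faulty set and its neighborhood are assumed to have boundaries of bounded area. If diagnosability survives displacements of the state of size $\varepsilon$, then there is a diagnoser with delay $\exp(O(\tau\varepsilon^{1-n}))$ and $O(\tau\varepsilon^{1-n})$ bits of memory. Both bounds are optimal in the worst case, up to the implied constants, in every dimension and whenever $\varepsilon\tau$ is small enough. We also show that approximate diagnosability of finite systems is PSPACE-complete for every fixed positive accuracy.

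**keywords:** approximate diagnosability, incremental stability, quantized systems, symbolic models, detection delay.

## 1. Introduction

A diagnoser is useful only if it answers in reasonable time and fits in the available memory. For finite Discrete-Event Systems (DES) and the classical notion of diagnosability [2], both costs are well understood. The property can be tested on pairs of runs, and the delay is at most quadratic in the number of states [3], [4]. The diagnoser may need exponentially many states [10].

De Santis, Pola and Di Benedetto [1] proposed an approximate notion for nonlinear systems with unknown inputs and quantized outputs. A visit to a faulty set $\mathcal F$ must cause an alarm within $\Delta$ steps. Conversely, the first alarm must certify a visit to the $\rho$-neighborhood of $\mathcal F$ *during the last $\Delta$ steps*. The delay $\Delta$ is only required to exist. This paper asks: **how long may one have to wait, and how much must one remember?**

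Later work treats metric systems [5] and barrier certificates for a pairwise property with prescribed delay [6]. Alarms that certify a recent event appear in the bounded-delay specifications of [7], and the limits of pairwise tests for such specifications are discussed in [8]. Prescribed delays can also be handled by epistemic model checking [9]. For continuous states, estimators are commonly obtained by a subset construction on a grid abstraction, see e.g. [11]. On a grid of mesh $\varepsilon$ this gives a bound of order $\varepsilon^{-n}$ bits. To our knowledge, sharp bounds on delay or memory have not been obtained for the systems of [1].

Our results are the following.

- For finite systems and $\rho>0$, the property is PSPACE-complete (Theorem 1), and the least delay can be exponential (Proposition 3). Hence the polynomial test suggested in [1, Remark 3] cannot decide the property as defined there, unless P = PSPACE.
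- Under exponential incremental stability with half-life $\tau$, boundedness and an area condition, a system has a symbolic model of tolerance $\varepsilon$ whose state estimates fit in $O(\tau\varepsilon^{1-n})$ bits (Theorem 2). The exponent is that of a surface, although the estimates are subsets of $\mathbb R^n$.
- Among such systems that are diagnosable with margin $\varepsilon$, the worst-case memory and the logarithm of the worst-case delay are both of order $\tau\varepsilon^{1-n}$, for $\varepsilon\tau$ small (Theorem 3).

Several tools have precedents. Placing a finite model between a system and a perturbation of it follows [12]. Multiscale grids and words used as symbolic states appear in [13] and [14], and our choice of scales is that of a Whitney decomposition. Proposition 1 is akin to limitedness arguments for desert automata [15]. Automata intersection was used for codiagnosability in [16]. Apart from the classical theorems of Kozen and Savitch, the proofs are self-contained.

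Section 2 fixes notation and Section 3 states the problem. Section 4 treats finite systems, constructs the symbolic model and proves the main result. Section 5 concludes.

## 2. Notation and preliminary definitions

We write $[a;b]=[a,b]\cap\mathbb Z$, and logarithms are in base 2. Distances are taken in the infinity norm $\|\cdot\|$. The closed ball of radius $r$ around $x$ is $\mathcal B_r(x)$, and $\mathcal B_r(X)=\bigcup_{x\in X}\mathcal B_r(x)$. The quantizer $[\cdot]_\eta$ sends $v$ to the point $z$ with coordinates in $2\eta\mathbb Z$ such that $v_i\in[z_i-\eta,z_i+\eta)$ for all $i$.

A *label* consists of an output value and a *status*, which is *faulty*, *near* or *safe*. A *language* is a set of nonempty words of labels $\alpha_0\dots\alpha_t$, closed under nonempty prefixes.

A *symbolic system* $S$ is a finite directed graph with a set of initial states and a label on each state. A *run* is a finite path from an initial state, and $\mathcal L(S)$ is the language of label words of runs.

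Given sets of labels $\Lambda_0,\dots,\Lambda_t$, the *estimate* $E(\Lambda_0,\dots,\Lambda_t)$ is the set of last states of runs whose label at time $i$ lies in $\Lambda_i$ for all $i\le t$. We denote by $N$ the number of states and by $K\le 2^N$ the number of distinct estimates. For a given output word, $E(t)$ is the set of last states of runs producing that word up to time $t$. It is an estimate, and it is determined by $E(t-1)$ and the output at time $t$.

## 3. Nonlinear systems and approximate diagnosability

As in [1], consider
$$
\Sigma:\quad x(t+1)=f(x(t),u(t)),\qquad y(t)=\big[\,[I_p\ \ 0]\,x(t)\,\big]_\eta ,
$$
with $x(t)\in\mathbb R^n$, $1\le p<n$, $x(0)\in\mathcal X_0$ and unknown inputs $u(t)\in U$. Let $\phi(t,x,u)$ be the state reached from $x$ after $t$ steps under the input sequence $u$.

Fix an accuracy $\rho\ge0$ and a set $\mathcal F$ disjoint from $\mathcal X_0$. The label $\ell(x)$ consists of the quantized output of $x$ and of the status faulty on $\mathcal F$, near on $\mathcal B_\rho(\mathcal F)\setminus\mathcal F$, and safe elsewhere. Finite metric systems are labeled by the same rule. For $\varepsilon\ge0$, let $\mathcal L_\varepsilon$ be the language of words
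$$
\ell(x(0)+e_0)\,\cdots\,\ell(x(t)+e_t),
$$
where $x$ is a trajectory of $\Sigma$ and $\|e_i\|\le\varepsilon$ for all $i$.

**Definition 1.** Let $\mathcal D$ map output words to $\{0,1\}$ and vanish on words of length one. The *alarm time* of a word with outputs $y_0y_1\dots$ is the first $s$ with $\mathcal D(y_0\dots y_s)=1$. The map $\mathcal D$ is a *diagnoser with delay $\Delta$* for a language $\mathcal L$ if, for every $\alpha\in\mathcal L$:

- (D1) if $\alpha_t$ is faulty and $\alpha$ extends to time $t+\Delta$, then $\alpha$ has an alarm time, which is at most $t+\Delta$;
- (D2) if $\alpha$ has alarm time $s$, then $\alpha_i$ is not safe for some $i\in[\max\{s-\Delta,0\};s]$.

The language is *diagnosable* if it has a diagnoser. A diagnoser is *finite-state* if it is computed by a deterministic finite automaton. Its *memory* is the logarithm of the number of states.

An alarm can be kept on once it is raised. Hence $\mathcal L_0$ is diagnosable exactly when $\Sigma$ is $(\rho,\mathcal F)$-diagnosable in the sense of [1], and likewise for finite metric systems.

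**Definition 2.** System $\Sigma$ is *diagnosable with margin $\varepsilon$* if $\mathcal L_\varepsilon$ is diagnosable, with any delay.

A diagnoser for a language is also a diagnoser for each sublanguage. The following reformulation is used throughout.

An output word $y$ is *$\Delta$-covered at time $s$* if some word of $\mathcal L$ has outputs $y_0\dots y_s$ and is safe on $[\max\{s-\Delta,0\};s]$. A *$\Delta$-obstruction* is a word $\alpha_0\dots\alpha_{t+\Delta}\in\mathcal L$ with $\alpha_t$ faulty, whose output word is $\Delta$-covered at every $s\in[1;t+\Delta]$.

**Lemma 1.** A language has a diagnoser with delay $\Delta$ if and only if it has no $\Delta$-obstruction. If it has a $\Delta$-obstruction, it has one for every smaller delay.

*Proof.* By (D2), the alarm time is never a covered time. So an obstruction violates (D1). If there is no obstruction, raising the alarm at the first uncovered time $s\ge1$ satisfies (D1) and (D2). The last claim follows by truncation. ∎

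The covering word may depend on $s$. This is why pairs of trajectories will not suffice.

Fix $R>0$. The set of *walls* $Z$ consists of the boundary of $\mathcal B_R(0)$ and the points of $\mathcal B_R(0)$ at which $\ell$ is not locally constant.

**Assumption 1.** There are $M\ge1$, $A>0$ and an integer $\tau\ge1$ such that:

- (a) $\|\phi(t,x,u)-\phi(t,x',u)\|\le M2^{-t/\tau}\|x-x'\|$ for all $x,x'\in\mathbb R^n$, all $t$ and all input sequences $u$;
- (b) all trajectories stay in $\mathcal B_R(0)$;
- (c) for each $r\in(0,R]$, the set $Z$ can be covered by at most $Ar^{1-n}$ balls of radius $r$.

Condition (c) holds if $\mathcal F$ is a finite union of convex sets, because $Z$ then lies in finitely many boundaries of convex sets. Below, $C$ denotes constants that depend only on $n,M,R,A$ and $\eta$.

## 4. Delay and memory of approximate diagnosers

### 4.1 Symbolic systems

Given an integer $b\ge KN^3$, let $I_i=[ib;(i+1)b]$ and $I_{-1}=\varnothing$. A *relay* consists of:

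- a run $\xi$ on $[0;(h+1)b]$, for some $h\ge0$, that is faulty at some time at most $hb$;
- for each $i\in[0;h]$, a run $\xi^i$ on $[0;(i+1)b]$ that has the outputs of $\xi$ and is safe on $I_{i-1}\cup I_i$.

**Proposition 1.** The following are equivalent:

- i) $\mathcal L(S)$ is not diagnosable;
- ii) there is a $2b$-obstruction;
- iii) there is a relay.

*Proof.* Lemma 1 gives i) ⇒ ii).

Assume ii), with the fault at time $t$, and let $h=\lceil t/b\rceil$. Then $(h+1)b\le t+2b$. Taking for $\xi^i$ a run that covers time $(i+1)b$ gives a relay.

Assume iii) and fix $\Delta$. Each block $I_i$ contains $b+1$ times. So the tuple
$$
\big(E(t),\ \xi(t),\ \xi^i(t),\ \xi^{i+1}(t)\big)
$$
takes the same value at two times of $I_i$, where the last entry is omitted for $i=h$. In every block, repeat the piece between these two times $\Delta$ more times. This gives blocks $I'_i$ of length at least $\Delta$, and a run $\xi'$ with output word $y'$. The estimates at the block boundaries are unchanged.

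The same repetitions turn the part of $\xi^i$ on $I_{i-1}\cup I_i$ into a safe path on $I'_{i-1}\cup I'_i$ with outputs $y'$. Its first state belongs to the estimate at that time, so the path is the tail of a run with outputs $y'$. The prefixes of this run $\Delta$-cover all times in $I'_i$.

Finally, $\xi'$ is faulty no later than the start of $I'_h$. A prefix of $\xi'$ therefore gives a $\Delta$-obstruction. Since $\Delta$ is arbitrary, i) holds. ∎

**Proposition 2.** If $\mathcal L(S)$ is diagnosable, it has a diagnoser with delay $2KN^3$. It also has a finite-state diagnoser with delay $4KN^3$ and $O(K^4N^3)$ states.

*Proof.* Let $\Delta=2KN^3$. There is no $\Delta$-obstruction by Proposition 1, which gives the first claim.

Let $E^{t_0}(t)$ be the set of last states of runs that produce the observed outputs up to time $t$ and are safe on $[t_0;t]$. It is an estimate. The diagnoser stores $t\bmod\Delta$, the set $E(t)$, and $E^{t_0}(t)$ for the last two multiples $t_0\le t$ of $\Delta$ (only $t_0=0$ while $t<\Delta$). These data can be updated recursively and take $O(\Delta K^3)$ values. The alarm is raised at the first $t\ge1$ at which a stored set $E^{t_0}(t)$ is empty.

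Since $t-t_0<2\Delta$, (D2) holds with delay $2\Delta$. If a fault occurs at time $t$ and the word extends to $t+\Delta$, some $s\in[1;t+\Delta]$ is not $\Delta$-covered. Let $t_0$ be the largest multiple of $\Delta$ not exceeding $\max\{s-\Delta,0\}$. Then $E^{t_0}(s)$ is stored and empty, which gives (D1). ∎

For the lower bounds we use nondeterministic automata with letters on transitions and statuses on states. Such an automaton defines a symbolic system whose states are the pairs (state, last letter), with the last letter as output. A fixed letter $\mathsf w$ serves as the output at time 0.

Our automata have exactly two safe states, $\sigma_1$ and $\sigma_2$. Some letters are *transfer letters*. On a transfer letter, $\sigma_1$ moves to $\sigma_2$, and $\sigma_2$ has no move. On all other letters both states loop. For $\Delta\ge1$, a covering run is safe at two consecutive times, so:

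> (H) A run that $\Delta$-covers the time of a transfer letter moves from $\sigma_1$ to $\sigma_2$ on that letter.

**Theorem 1.** For every fixed $\rho>0$, deciding $(\rho,\mathcal F)$-diagnosability of an explicitly given finite metric system is PSPACE-complete. Hardness holds for nonblocking systems whose states lie on the real line.

*Proof.* For membership, take $b=2^NN^3$ and guess a relay one step at a time. It suffices to store $E(t)$, $\xi(t)$, the states of two runs $\xi^i$, the value $t\bmod b$, and whether a fault has occurred. Each new $\xi^i$ starts from a safe state of the current estimate. This takes polynomial space, and nondeterministic polynomial space equals PSPACE [18].

For hardness we use Kozen's theorem [17]: it is PSPACE-complete to decide whether given deterministic automata $\mathcal A_1,\dots,\mathcal A_k$ over $\{\mathsf a,\mathsf b\}$ accept a common word. Add the letter $\mathsf w$ and transfer letters $\mathsf c_1,\dots,\mathsf c_{k+1}$. Form the union of three parts.

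- The states $\sigma_1,\sigma_2$, with $\sigma_1$ initial.
- The automata $\mathcal A_i$, whose states are near and loop on all new letters. An accepting state of $\mathcal A_i$ may also move to $\sigma_1$ on $\mathsf c_i$.
- A *leader* that reads $\{\mathsf a,\mathsf b\}^*\mathsf c_1\mathsf w^*\cdots\mathsf c_{k+1}\mathsf w^*$. Its last state is faulty and its other states are near.

A $\Delta$-obstruction with $\Delta\ge1$ is a run of the leader. Let $v$ be the word it reads before $\mathsf c_1$. By (H), for $i\le k$ the run covering $\mathsf c_{i+1}$ entered $\sigma_1$ on $\mathsf c_i$. Hence every $\mathcal A_i$ accepts $v$.

Conversely, suppose every $\mathcal A_i$ accepts $v$, and follow each $\mathsf c_i$ by $\mathsf w^\Delta$. The run from $\sigma_1$ covers all times before $\mathsf c_2$. The run entering $\sigma_1$ on $\mathsf c_i$ covers the times from $\mathsf c_{i+1}$ until just before $\mathsf c_{i+2}$, or until the end if $i=k$. So there is a $\Delta$-obstruction for every $\Delta$. The system is thus diagnosable exactly when there is no common word.

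To make it nonblocking, add a near sink with a new output, reachable from every state. A time showing this output is never covered, so the obstructions are unchanged. Finally, place the faulty states in $(-\infty,0]$ with one at $0$, the near states in $(0,\rho]$, and the safe states in $(\rho,\infty)$. ∎

**Remark 1.** In this reduction, no run that produces the outputs of a faulty run is safe throughout. A test that searches for such a pair therefore declares every instance diagnosable. Moreover, by (H), an obstruction with $\Delta\ge1$ needs $k+1$ different covering runs.

We next construct systems $S_k$, $k\ge2$, that are diagnosable only with exponential delay. The eight letters are $\langle00\rangle,\langle01\rangle,\langle10\rangle,\langle11\rangle,\#,\mathsf w,\mathsf c,\mathsf z$. The transfer letters are $\mathsf c$ and $\mathsf z$. The automaton has three parts.

*Slots.* These are $\sigma_1$, $\sigma_2$ and a near state $\sigma_0$, whose only move is to $\sigma_1$ on $\#$. The states $\sigma_0$ and $\sigma_2$ are initial.

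*Ring.* Its states $(i,v)$, with $i\in[0;k-1]$ and $v\in\{0,1,\#\}$, are near. The initial ones are $(0,\#)$ and $(i,0)$ for $i\ge1$. The moves are:

- $(i,v)\to(i-1,v)$ on every letter, if $i\ge1$;
- $(0,v)\to(k-1,v')$ on $\langle vv'\rangle$, and $(0,\#)\to(k-1,\#)$ on $\#$;
- $(0,v)\to(k-1,v)$ on $\mathsf w,\mathsf c,\mathsf z$;
- $(0,v)\to\sigma_1$ on $\mathsf c$, and $(0,\#)\to\sigma_1$ on $\mathsf z$.

*Token $i$* is the run that starts at position $i$ and stays in the ring. It is *read* at the times congruent to $i+1$ modulo $k$, and it dies if the letter then does not match its value.

*Leader.* It reads
$$
W^+\,\mathsf z\,(\mathsf w^k+\mathsf c)^*\,\mathsf z\,\mathsf w^*\,\mathsf c\,\mathsf w^*,\qquad W=\#\,\langle10\rangle^*\langle01\rangle\,(\langle00\rangle+\langle11\rangle)^* .
$$
It has a cycle of $k$ states for $\mathsf w^k$ and five other states. The last state is faulty and the rest are near. A factor in $W$ is called a *round*.

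Thus $S_k$ has $8(4k+8)$ states. Put $\Delta_k=k(2^{k-1}-1)$.

**Proposition 3.**

- i) Suppose a word of $\mathcal L(S_k)$ ends with a faulty label at time $t$, and its output word is $\Delta$-covered at every $s\in[1;t]$. Then $\Delta\le\Delta_k$.
- ii) There is a $\Delta_k$-obstruction. Hence the least delay is $\Delta_k+1$.
- iii) Every finite-state diagnoser, whatever its delay, has at least $2^{k-1}-1$ states.

*Proof of i).* Assume $\Delta\ge1$. The word comes from the leader. Let $t_1<\dots<t_{l+1}$ be the times of its transfer letters. The letter is $\mathsf z$ at $t_1$ and $t_l$, we have $l\ge2$, and $t_{i+1}-t_i\equiv1\pmod k$ for $i<l$.

By (H) at $t_{i+1}$, some run enters $\sigma_1$ at $t_i$, for each $i\le l$. So the token read at $t_i$ is still alive. Only token 0 can enter $\sigma_1$ on $\mathsf z$, so $t_1\equiv t_l\equiv1\pmod k$. Therefore $l-1$ is a positive multiple of $k$, and $t_1,\dots,t_l$ meet every residue. All tokens thus survive the rounds.

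It follows that, before $t_1$, the letter $\#$ occurs exactly at the times congruent to 1. So every round has length $k$. Each round adds one, without overflow, to the binary number held by tokens $1,\dots,k-1$. There are at most $2^{k-1}-1$ rounds, so $t_1\le\Delta_k+1$.

By (H), the run covering $t_1$ started at $\sigma_0$, which is not safe. Hence $t_1-\Delta\ge1$, and $\Delta\le\Delta_k$.

*Proof of ii).* Perform all $2^{k-1}-1$ increments correctly. Then read the transfer letters $\mathsf z$, $k-1$ letters $\mathsf c$, $\mathsf z$ and $\mathsf c$, each followed by $\mathsf w^{kd}$. Here $t_1=\Delta_k+1$, and a run can enter $\sigma_1$ at each of $t_1,\dots,t_l$.

Let $\Delta\le kd$. The run from $\sigma_2$ covers the times before $t_1$. The run entering $\sigma_1$ at $t_i$ covers $[t_{i+1};t_{i+2}-1]$, or all remaining times if $i=l$. Only $[t_1;t_2-1]$ is left. The run from $\sigma_0$ is safe on $[1;t_2-1]$, so it covers this interval when $\Delta\le\Delta_k$. Taking $kd\ge\Delta_k$ gives a $\Delta_k$-obstruction. The least delay follows from i) and Lemma 1.

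*Proof of iii).* Let the diagnoser have delay $\Delta$, and use the same word with $kd\ge\Delta$. By the coverings just listed, its alarm time lies in $[t_1;t_2-1]$.

If the diagnoser has fewer than $2^{k-1}-1$ states, it is in the same state at the ends of two different rounds. Repeating the rounds between them gives an output word whose alarm time $s$ exceeds $\Delta$ and precedes the second transfer letter. The run from $\sigma_0$ produces this word up to time $s$ and is safe on $[1;s]$. This contradicts (D2). ∎

### 4.2 A symbolic model with few estimates

By Proposition 2, delay and memory are governed mainly by the number of estimates. We reduce this number by recording a trajectory only when it is close to a wall, relative to the precision of the record. Contraction then keeps the record accurate enough until the next one is made.

**Theorem 2.** Under Assumption 1, for every $\varepsilon\in(0,R]$ there is a symbolic system $S^\varepsilon$ such that
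$$
\mathcal L_0\subseteq\mathcal L(S^\varepsilon)\subseteq\mathcal L_\varepsilon,\qquad
\log N\le C\tau\big(1+\log(R/\varepsilon)\big),\qquad
\log K\le C\tau\varepsilon^{1-n}.
$$

*Proof.* Let $\Lambda=\ell(\mathcal B_{2R}(0))$, a set of at most $C$ labels. Put
$$
\delta=\frac{\varepsilon}{3M},\qquad T=\lceil\tau\log(3M)\rceil,\qquad J=\lceil\log(R/\varepsilon)\rceil ,
$$
and, for $j\in[0;J]$,
$$
\delta_j=2^j\delta\le R,\qquad L_j=T+\tau(j+1).
$$

A *checkpoint of level $j$* is a cube $Q=\mathcal B_{2\delta_j}(z)$ with $z\in2\delta_j\mathbb Z^n$ and $\operatorname{dist}(z,Z)\le(6M+1)\delta_j$. Its *lifetime* is $L(Q)=L_j$. By Assumption 1(c), there are at most $A(6M+3)^n\delta_j^{1-n}$ checkpoints of level $j$. Since $n\ge2$,
$$
\sum_Q L(Q)\le C\tau\varepsilon^{1-n}\sum_{j\ge0}(j+1)2^{-j(n-1)}\le C\tau\varepsilon^{1-n}. \tag{1}
$$

*Construction.* There are two kinds of states.

- Pairs $(*,\alpha)$, where $\alpha=\alpha_0\dots\alpha_t$ is the label word of a trajectory $x$ and $t\le L_J$. The state *lands in* a checkpoint $Q'$ if $x$ can be chosen with $x(t)\in Q'$.
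- Pairs $(Q,\alpha)$, where $Q$ is a checkpoint, $\alpha=\alpha_1\dots\alpha_h$ is a word over $\Lambda$ with $1\le h\le L(Q)$, and some input sequence $u$ satisfies
$$
\phi(i,Q,u)\subseteq\mathcal B_\varepsilon\big(\ell^{-1}(\alpha_i)\big)\quad\text{for all } i\in[1;h]. \tag{2}
$$
The state *lands in* $Q'$ if $u$ can be chosen so that, in addition, $\phi(h,Q,u)\subseteq Q'$.

The label of a state is the last letter of its word. The initial states are the pairs $(*,\alpha_0)$. A transition between states either appends a letter to the word, or leads from a state that lands in $Q'$ to a state $(Q',a)$ with a one-letter word.

There are at most $C(R/\varepsilon)^{n-1}$ checkpoints, and words have length at most $L_J+1$. This gives the bound on $N$.

*The inclusion $\mathcal L(S^\varepsilon)\subseteq\mathcal L_\varepsilon$.* Split a run at the transitions of the second kind. For the last state of each piece, choose a trajectory or an input as in the definition, landing in the next checkpoint if there is one. Concatenating these choices gives a trajectory that lies in each checkpoint when the corresponding piece starts. By (2), it is always within $\varepsilon$ of a point that carries the label of the run.

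*The inclusion $\mathcal L_0\subseteq\mathcal L(S^\varepsilon)$.* Let $x$ be a trajectory and put $d(i)=\operatorname{dist}(x(i),Z)\le R$. The label is constant on every ball around $x(i)$ of radius less than $d(i)$. We prove the following by induction on $t$:

> There is a run with labels $\ell(x(0))\dots\ell(x(t))$ whose last state lands in every checkpoint containing $\mathcal B_\delta(x(t))$.

For $t\le L_J$, use the states $(*,\alpha)$. Otherwise let $\theta=t-T$, and let $\kappa$ be the largest integer in $[0;\theta]$ such that
$$
d(\kappa)\le\varepsilon\,2^{(\theta-\kappa)/\tau}. \tag{3}
$$
The integer $\theta-\tau J\ge0$ satisfies (3). So $\kappa$ exists, and $j=\lfloor(\theta-\kappa)/\tau\rfloor\le J$. Moreover,
$$
d(\kappa)\le\varepsilon2^{j+1}=6M\delta_j,\qquad 1\le t-\kappa\le L_j .
$$

Choose $z\in2\delta_j\mathbb Z^n$ within $\delta_j$ of $x(\kappa)$. Then $Q=\mathcal B_{2\delta_j}(z)$ is a checkpoint, and
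$$
\mathcal B_\delta(x(\kappa))\subseteq Q\subseteq\mathcal B_{3\delta_j}(x(\kappa)).
$$
By induction, there is a run up to time $\kappa$ whose last state lands in $Q$.

Apply to $Q$ the inputs of $x$ from time $\kappa$ on. At time $i\in[\kappa+1;t]$, every point of the image is at distance at most
$$
3M\delta_j\,2^{-(i-\kappa)/\tau}\le\varepsilon\,2^{(\theta-i)/\tau}
$$
from $x(i)$. There are three consequences.

- For $i\le\theta$, this distance is less than $d(i)$, by maximality of $\kappa$. So the whole image has label $\ell(x(i))$.
- For $i>\theta$, it is at most $\varepsilon$. Together with the first case, this gives (2) for the word $\ell(x(\kappa+1))\dots\ell(x(t))$.
- For $i=t$, it is at most $\varepsilon2^{-T/\tau}\le\delta$.

The run therefore extends to time $t$ and has the required landing property.

*Counting estimates.* Fix $\Lambda_0,\dots,\Lambda_t\subseteq\Lambda$. For each checkpoint $Q$ and each $h\in[1;L(Q)]$, record one bit. The bit is 1 when $h\le t$ and some state of $E(\Lambda_0,\dots,\Lambda_{t-h})$ lands in $Q$.

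A state $(Q,\alpha_1\dots\alpha_h)$ belongs to $E(\Lambda_0,\dots,\Lambda_t)$ exactly when the bit of $(Q,h)$ is 1 and $\alpha_i\in\Lambda_{t-h+i}$ for all $i$. A state $(*,\alpha)$ belongs to it exactly when $\alpha$ has length $t+1$ and $\alpha_i\in\Lambda_i$ for all $i$.

Hence the estimate is determined by the recorded bits and the list of the last $\min\{t+1,L_J+2\}$ sets $\Lambda_i$. The number of bits is bounded by (1). The list takes at most $C\tau(J+1)\le C\tau\varepsilon^{1-n}$ further bits. ∎

### 4.3 Main result

**Theorem 3.** Let $n\ge2$.

- i) Suppose that $\Sigma$ satisfies Assumption 1 and is diagnosable with margin $\varepsilon\in(0,R]$. Then $\mathcal L_0$ has a finite-state diagnoser whose delay and number of states are both at most
$$
2^{C\tau\varepsilon^{1-n}}.
$$
- ii) Let $p=\eta=\rho=M=1$ and $R=34$. There are a set $\mathcal F$ and a constant $A$, depending only on $n$, with the following property. For every integer $\tau\ge1$ and every $\varepsilon\in(0,1/(2000\tau)]$, some system with finite sets $U$ and $\mathcal X_0$ satisfies Assumption 1 and is diagnosable with margin $\varepsilon$, while every diagnoser for its language $\mathcal L_0$ has delay at least
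$$
2^{\tau(48\varepsilon)^{1-n}/36}.
$$
Every finite-state diagnoser for it has at least that many states.

*Proof of i).* Since $\mathcal L(S^\varepsilon)\subseteq\mathcal L_\varepsilon$, the language $\mathcal L(S^\varepsilon)$ is diagnosable. Proposition 2 and Theorem 2 give a diagnoser for it with the stated bounds. This is also a diagnoser for $\mathcal L_0\subseteq\mathcal L(S^\varepsilon)$.

*Proof of ii).* We embed $S_k$ in a contracting system. An illegal transition will leave a small displacement, which remains detectable for $\tau$ steps. So only one state in every $\tau$ has to lie next to a quantizer threshold.

Put
$$
g=\big\lfloor(48\varepsilon)^{1-n}/9\big\rfloor\ge4,\qquad k=\tau g,\qquad\lambda=2^{-1/\tau}\ge\tfrac12 .
$$
Identify the eight letters with the outputs $4a$, $a\in[1;8]$, and call these outputs *regular*. Let
$$
\mathcal F=\{x:x_2\le-\tfrac14\}\ \cup\ \bigcup_{a=1}^8\{x:x_1=4a+2\}.
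$$
This is a fixed finite union of convex sets, so Assumption 1(c) holds with $A$ depending only on $n$.

*Placing the states.* Number the leader's cycle in order, starting with 0 at its entry state. Call a state of $S_k$ *buried* if it lies in the ring or in this cycle, at a position not divisible by $\tau$. Call all other states *exposed*. Buried states are near, and any $\tau$ consecutive states of a path include an exposed one. For each output there are $4g+5$ exposed near states and $4g(\tau-1)$ buried states.

The grid $H=24\varepsilon\mathbb Z^{n-1}\cap[0,\frac12]^{n-1}$ has at least $(48\varepsilon)^{1-n}\ge4g+5$ points. With $\beta_a=4a+1-2\varepsilon$, assign distinct points $P(q)$ to the states $q$ of output $4a$ as follows.

- Exposed near states go to points $(\beta_a,h)$ with $h\in H$.
- Buried states go to points $(\beta_a-24\varepsilon i,h)$ with $i\in[1;\tau-1]$ and $h\in H$.
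- The states $\sigma_1$, $\sigma_2$ and the faulty state go to $(\beta_a,x_2,0,\dots,0)$ with $x_2=2$, $3$ and $-\frac12$, respectively.

These points are at least $24\varepsilon$ apart. Every point of $\mathcal B_\varepsilon(P(q))$ has first coordinate in $(4a-1,4a+1)$. Its status is then decided by $x_2$, and its label equals that of $q$.

*Dynamics.* Let $\mathbf e$ be the first coordinate vector. For $u=(u',u'')\in\mathbb R^n\times\mathbb R^n$, define
$$
f(x,u)=u''+\min\{8\varepsilon,\ \lambda\|x-u'\|\}\,\mathbf e .
$$
Let $U$ consist of $0$ and the pairs $(P(q),P(q'))$ for the transitions $q\to q'$ of $S_k$. Let $\mathcal X_0$ be the image of the initial states.

The map $f$ is $\lambda$-Lipschitz in $x$ and 2-Lipschitz in $u$, and $f(0,0)=0$. Trajectories stay in $\mathcal B_{34}(0)$. So Assumption 1 holds, as do the standing assumptions of [1].

*Lower bounds.* The map $P$ sends runs to trajectories with the same labels, so $\mathcal L(S_k)\subseteq\mathcal L_0$. By Proposition 3, every diagnoser has delay greater than $\Delta_k$, and every finite-state one has at least $2^{k-1}-1$ states. Both numbers are at least $2^{k/2}$, and $k\ge\tau(48\varepsilon)^{1-n}/18$.

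*The margin.* It remains to show that $\mathcal L_\varepsilon$ is diagnosable. Besides the regular outputs, its words can show only two kinds of output.

- An output $4a+2$. The whole quantizer cell then lies in $\mathcal B_1(\mathcal F)$.
- The output $0$, which occurs exactly after the input $0$. The displaced state then has $|x_2|\le\varepsilon$.

In both cases the label is not safe. We now prove:

> (∗) A word $\alpha_0\dots\alpha_t\in\mathcal L_\varepsilon$ whose outputs are all regular, and whose last label is safe or faulty, belongs to $\mathcal L(S_k)$.

Let $x$ be a trajectory that generates the word. No input is $0$, so $x(i)=P(q_i)+\nu_i\mathbf e$, where $q_0$ is initial, $\nu_0=0$ and $\nu_i\in[0,8\varepsilon]$. The state $q_t$ is exposed, since otherwise every point within $\varepsilon$ of $x(t)$ would be near.

Call step $i$ *legal* if $u'(i)=P(q_i)$. In that case $q_i\to q_{i+1}$ is a transition and $\nu_{i+1}=\lambda\nu_i$. At an illegal step, $\|x(i)-u'(i)\|\ge16\varepsilon$, so $\nu_{i+1}=8\varepsilon$.

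Suppose there is an illegal step, and let $i$ be the last one. Then $q_{i+1}\dots q_t$ is a path ending in an exposed state. Its first exposed state $q_s$ has $s-i-1\le\tau-1$, and hence
$$
\nu_s\ge8\varepsilon\lambda^{\tau-1}>4\varepsilon .
$$
If $4a$ is the output of $q_s$, every point within $\varepsilon$ of $x(s)$ has first coordinate in $(4a+1+\varepsilon,\,4a+1+7\varepsilon]$. The output at time $s$ is then $4a+2$, a contradiction.

So all steps are legal and all $\nu_i$ vanish. The word is the label word of the run $q_0\dots q_t$, which proves (∗).

Now let $\alpha$ be a $\Delta$-obstruction of $\mathcal L_\varepsilon$, with $\Delta\ge1$ and a fault at time $t$. Its output at time 0 is regular. Its later outputs are regular too, because covered times show the output of a safe label. By (∗), the prefix $\alpha_0\dots\alpha_t$ and the words covering the times $s\in[1;t]$ all belong to $\mathcal L(S_k)$. Proposition 3 i) gives $\Delta\le\Delta_k$. By Lemma 1, $\mathcal L_\varepsilon$ is diagnosable. ∎

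**Remark 2 (sharpness of the model and need for a margin).** For the systems in ii), Proposition 2 shows that every symbolic system with language between $\mathcal L_0$ and $\mathcal L_\varepsilon$ has $2KN^3>\Delta_k$. So the order of $\log(KN)$ in Theorem 2 is optimal. Letting $\varepsilon\to0$ in ii) also shows that the constants of Assumption 1 alone give no bound on the delay.

**Remark 3 (need for an exponential rate).** Take $\tau=\lfloor1/(2000\varepsilon)\rfloor$ in ii). The lower bounds become $2^{\Omega(\varepsilon^{-n})}$. Write $r=\|x-x'\|$. Since $1-\lambda\ge1/(2\tau)\ge1000\varepsilon$, treating $r\le16\varepsilon$ and $r>16\varepsilon$ separately gives
$$
\|f(x,u)-f(x',u)\|\le\min\{8\varepsilon,\lambda r\}\le r-\tfrac12\min\{r,r^2\}.
$$
All these systems therefore satisfy the incremental stability assumption of [1] with one Lyapunov function and one set of comparison functions. Under that assumption alone, the area law fails.

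**Remark 4 (the cost of a recent visit).** Suppose (D2) is weakened to require a non-safe label at any past time. Under Assumption 1, a margin $\varepsilon\in(0,R]$ for this weaker property yields a delay of at most $C\tau\varepsilon^{-2n}$.

Indeed, if that delay fails, a faulty trajectory shares its outputs with an always safe one for that long after the fault. Sample both every $T$ steps after the fault. For $C$ large, there are two sampling times at which each trajectory has returned to within $\delta$ of its earlier position. The inputs between these times map the ball of radius $2\delta$ around that position into itself. Repeating them keeps each trajectory within $2M\delta\le\varepsilon$ of the periodic repetition of its segment. So $\mathcal L_\varepsilon$ fails the weaker property for every delay, a contradiction.

The exponential delay in Theorem 3 is therefore the price of certifying a *recent* visit. The memory bound $C\tau\varepsilon^{1-n}$ also holds for the weaker property: store the estimate of the always safe runs of $S^\varepsilon$, and raise the alarm when it is empty.

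## 5. Conclusions

A positive accuracy changes the nature of diagnosability. An alarm can be blocked by a succession of trajectories, none of which stays away from the faulty set for the whole time. For finite systems this makes verification PSPACE-complete and allows exponential delays.

For systems that satisfy Assumption 1 and have margin $\varepsilon$, with $\varepsilon\tau$ small, the worst-case memory and the logarithm of the worst-case delay are of order $\tau\varepsilon^{1-n}$. These bounds concern delay and on-line memory; we have not estimated the off-line cost of constructing $S^\varepsilon$. The lower bound uses nonlinear dynamics and a finite input set, and the corresponding orders for linear systems with convex input sets are left open.
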